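\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\D{{\mathcal D}}
\def\F{{\mathcal F}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\KL{\operatorname{KL}}
\def\osc{\operatorname{osc}}
\def\dist{\operatorname{dist}}
\def\GibbsRank{\operatorname{GibbsRank}}
\def\Chain{\operatorname{Chain}}
\def\Flat{\operatorname{Flat}}
\def\Narrow{\operatorname{Narrow}}

\title{Exponential Weights Over the Permutahedron\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential weights distribution over the permutahedron gives a permutation $\pi$ of $\{1,\dots,n\}$ a probability proportional to $\exp(\sum_u\pi(u)x_u)$. Its normalizing constant is a permanent, and the cost of drawing from it led Ailon, Hatano and Takimoto to replace it by another distribution in bandit ranking.

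We show that it can be sampled almost as fast as the items can be sorted. For every $x\in\R^n$, our algorithm draws from it within total variation distance $\varepsilon$ in time $O(n\log^{16}(n/\varepsilon))$. The bound does not depend on $x$ and is optimal up to logarithmic factors. It covers the Mallows model with Spearman's rank correlation at every temperature, and the stationary law of the move-ahead-one list for all request probabilities.

The proof rests on a variance inequality for the last two positions of the ranking, which reduces to an identity on three items. From it we derive entropy contraction for block updates of arbitrary sizes, and a decay of correlations that needs no separation between the weights.
\end{abstract}

\section{Introduction}

In online ranking, a system repeatedly orders $n$ items. At step $t$ it plays a permutation $\pi_t$ and pays $\sum_u\pi_t(u)s_t(u)$, where an adversary chooses the vector $s_t$. This is online linear optimization over the \emph{permutahedron}, the convex hull of the vectors $(\pi(1),\dots,\pi(n))$. The canonical strategy is exponential weights, which plays $\pi$ with probability
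\begin{equation}\label{eq:mu}
\mu(\pi)\ \propto\ \exp\Big(\sum_{u=1}^n\pi(u)\,x_u\Big),
\end{equation}
where $x$ is a negative multiple of the cumulative loss vector. With full information this is Hedge. With estimated losses and some uniform exploration, it is the bandit algorithm CombBand of Cesa-Bianchi and Lugosi \cite{CL}.

The normalizing constant of \eqref{eq:mu} is the permanent of the matrix $(e^{kx_u})_{u,k}$. Ailon, Hatano and Takimoto \cite{AHT} identified this as the obstacle to running CombBand. The available tool was the approximation scheme of Jerrum, Sinclair and Vigoda \cite{JSV}, for which they quote a running time of $O(n^{10})$. They therefore replaced $\mu$ by the Plackett--Luce distribution, which is sampled by one noisy sort, and accepted a larger regret bound. The matrix in question, however, has only $n$ parameters. We ask how expensive a draw from $\mu$ really is.

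The question also arises outside online learning. The distribution $\mu$ is the law of a Bradley--Terry tournament conditioned to be transitive, a ranking model of Mallows \cite{Mallows}. For $x_u=2\beta u$ it is the Mallows model with Spearman's rank correlation, $\mu(\pi)\propto\exp(-\beta\sum_u(\pi(u)-u)^2)$. It is also the stationary law of the move-ahead-one list with request probabilities proportional to $e^{-x_u}$ (see \cite{Fill}).

\section{Results, Techniques and Contribution}

Our result, Theorem~\ref{thm:main}, is that a draw from $\mu$ with total variation error $\varepsilon$ takes time $O(n\log^{16}(n/\varepsilon))$, for arbitrary weights. In a game of $T$ steps with losses in $[-1,1]$, taking $\varepsilon=T^{-2}$ changes the expected regret by $O(1)$. Hedge over all $n!$ rankings, and the sampling step of CombBand, therefore cost $n\operatorname{polylog}(nT)$ per step. CombBand also uses a second moment matrix to estimate the losses. We do not treat that step, and we claim no new regret bound. The exponent $16$ has not been optimized, and the algorithm is not practical as it stands.

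The previous bounds that we know of for arbitrary weights are at least cubic. Approximation of general permanents has recently been improved to $\tilde O(n^6)$ by Chen, Vigoda and Yang \cite{CVY}, and then to $\tilde O(n^3)$ by Chen, Guo, Vigoda and Yang \cite{CGVY}. (The notation $\tilde O$ hides logarithmic factors.) Our algorithm takes less time than writing down the matrix. Greaves and Zhu \cite{GZ} proved Fill's conjecture \cite{Fill} that the adjacent transposition chain has spectral gap $\Omega(n^{-3})$, for a class of distributions containing \eqref{eq:mu}. From the sorted list, this gives a sampler with $O(n^4\log n)$ steps.

Faster methods were known in special regimes. For the Spearman model, Zhong \cite{Zhong} showed that hit and run mixes in $O(\log n)$ global steps when $\beta$ is at most a small multiple of $n^{-2}$. Alimohammadi and Asgari \cite{AA} use a dynamic program whose cost is exponential in the displacement of the items. The closest work in outline is that of Gheissari, Lee and Vigoda \cite{GLV}. They treat general pairwise biases that are bounded away from $1/2$, which for \eqref{eq:mu} means that any two weights differ by at least a constant. They prove localization and spatial mixing, and deduce near-linear mixing after a burn-in. In their regime items move $O(\log n)$ positions, and correlations decay because the permutation often splits into independent pieces. For general weights, items may move any distance up to $n$, that distance varies along the list, and splitting points can be exponentially rare.

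We replace splitting points by \emph{walls}, which are ranges of about $\ell$ items over which the sorted weights rise by about $(\log n)/\ell$. The proof has three parts.
\begin{enumerate}
\item Each suitably chosen wall reduces correlations by a factor $1-1/\operatorname{polylog}(n)$, whatever its width $\ell$. It is thus enough to sample intervals that contain polylogarithmically many walls.
\item Split any interval of $N$ positions into $K$ cells, with neighbors of comparable size. Resampling pairs of adjacent cells mixes after $\tilde O(NK^2)$ positions have been touched, for all weights.
\item The cells can be chosen so that $K$ is polylogarithmic and, throughout the run, the items in any two adjacent large cells have almost equal weights. A second use of part 2 then reduces the problem to almost uniform distributions.
\end{enumerate}

Parts 1 and 2 both come from Lemma~\ref{lem:quad}. Its proof follows the Bochner method \cite{BCDP} and reduces to triples of items, as do the arguments of \cite{Caputo,GZ} and the variance lemma of \cite{AHT}. The passage from a quadratic inequality to a factor $1/2$ in entropy is modeled on the work of Cryan, Guo and Mousa \cite{CGM} on matroids. The weighted potential in part 2 is in the spirit of Wilson's method \cite{Wilson}.

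\section{Definitions and Problem Statement}\label{sec:def}

The input is $x\in\R^n$, with $n\ge2$, and $\varepsilon\in(0,1/2]$. We must output a permutation whose law is within total variation distance $\varepsilon$ of $\mu$. Arithmetic, rounding, comparisons, exponentials and uniform draws from $[0,1]$ have unit cost.

Name the items $[n]=\{1,\dots,n\}$ so that $x_1\le\dots\le x_n$. We represent $\pi$ by the \emph{list} $\sigma=\pi^{-1}$, so $\sigma_k$ is the item in position $k$, and positions increase from left to right. Put $V_k=\{\sigma_1,\dots,\sigma_k\}$. Intervals of positions or items are intervals of integers. For an interval $B$ of positions, $\osc(B)$ is the largest difference between the weights of two items currently in $B$.

The letter $C$ denotes a positive absolute constant whose value may change. Set
\[
L=\lceil C_0\ln(n/\varepsilon)\rceil,
\]
where the absolute constant $C_0$ is chosen last. A quantity is \emph{negligible} if it is at most $(nL)^Ce^{-L/C}$, with $C$ independent of $C_0$. Square roots of negligible quantities are negligible, and so are sums of polynomially many of them. We write $\E[X;\mathcal A]$ for $\E[X\mathbf 1_{\mathcal A}]$, and $\KL$ for relative entropy.

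For $U\subseteq[n]$, let $\mu_U$ be the law on lists of $U$ proportional to $\exp(\sum_kkx_{\sigma_k})$. Exchanging the items in positions $j<k$ multiplies the probability of a list by
\begin{equation}\label{eq:swap}
\exp\big((k-j)(x_{\sigma_j}-x_{\sigma_k})\big).
\end{equation}
In particular the sorted list is a most likely one, and has probability at least $1/|U|!$.

Given any collection of the sets $V_k$, the arrangements of the intervals between the corresponding positions are independent. Each has law $\mu_U$, where $U$ is its set of items. We call this the \emph{Markov property}. To \emph{resample} an interval is to rearrange its items according to $\mu_U$. Reversing the order of both items and positions, and negating the weights, gives another model of the same form. We call this \emph{reflection}.

A list, or its restriction to an interval, is \emph{tame} if $(k-j)(x_{\sigma_j}-x_{\sigma_k})<L$ for all its positions $j<k$. By \eqref{eq:swap} and a union bound,
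\begin{equation}\label{eq:tameprob}
\mu_U(\text{not tame})\le n^2e^{-L}\qquad\text{for every }U.
\end{equation}
A tame list of $[n]$ satisfies, for every integer $t\ge1$,
\begin{equation}\label{eq:local}
x_{j-t}-L/t\ <\ x_{\sigma_j}\ <\ x_{j+t}+L/t,
\end{equation}
where each inequality holds whenever its index lies in $[n]$. Indeed, one of the items $1,\dots,j+t$ has position at least $j+t$. This gives the upper bound, and the lower bound follows by reflection.

\section{Algorithm $\GibbsRank$ and its Guarantee}\label{sec:alg}

The algorithm first computes a partition of the positions that depends only on $x$ and $L$.

\paragraph{Walls.}
A \emph{wall} of width $\ell$ is an interval $W=[i,i+\ell]\subseteq[n]$, with $\ell$ a power of two, such that
\[
x_{i+\ell}-x_i\ge L/\ell .
\]
Its \emph{core} is $[i-4\ell,i+5\ell]$ and its \emph{zone} is $[i-10\ell,i+11\ell]$. Examine all walls in order of increasing width. \emph{Select} a wall if its zone lies in $[n]$ and is disjoint from the zones of the walls selected before it. The local scale at $k\in[n]$ is
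\begin{equation}\label{eq:lambda}
\lambda(k)=\min\Big\{k,\ \ n+1-k,\ \min_{W\text{ selected}}\big(\ell_W+\dist(k,W)\big)\Big\},
\end{equation}
where $\ell_W$ is the width of $W$. This function is $1$-Lipschitz and at least $1$.

\paragraph{Cells.}
The core of each selected wall is a \emph{cell}. Call the maximal intervals outside these cores \emph{gaps}. Halve each gap recursively, as evenly as possible, stopping at a piece $P$ as soon as $|P|\le\min_{k\in P}\lambda(k)$. These pieces are the remaining cells. A \emph{block} is the union of two adjacent cells.

\paragraph{Seams.}
Let $R=\lceil C_2L^3\rceil$, with $C_2$ given by Lemma~\ref{lem:decay}. If $p$ walls were selected, put $r=\max\{1,\lfloor p/(R+1)\rfloor\}$. For $0<j<r$, the \emph{seam} $m_j$ is the right endpoint of the $j(R+1)$-th selected core from the left. Put $m_{-1}=m_0=0$ and $m_r=m_{r+1}=n$. For $1\le j\le r$, the interval $(m_{j-1},m_j]$ contains fewer than $2(R+1)$ selected cores. If $r\ge2$, it contains at least $R+1$.

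\begin{algorithm}[t]
\caption{$\GibbsRank(x,\varepsilon)$}
\begin{algorithmic}[1]
\STATE compute the selected walls, cells and seams, and set $\sigma=(1,\dots,n)$
\FOR{all even $j\in[0,r]$, and then all odd $j\in[0,r]$}
\STATE run $\Chain$ on the cells of $(m_{j-1},m_{j+1}]$, with subroutine $\Flat$
\ENDFOR
\RETURN $\sigma^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Chain$ on consecutive intervals $P_1,\dots,P_K$ ($K\ge2$) of total length $N$}
\begin{algorithmic}[1]
\STATE sort the items in $P_1\cup\dots\cup P_K$ increasingly
\STATE let $q_j=1/|P_j|+1/|P_{j+1}|$ for $j<K$, and $Q=\sum_jq_j$
\FOR{$\lceil QNKL\rceil$ steps}
\STATE draw $j$ with probability $q_j/Q$ and apply the subroutine to $P_j\cup P_{j+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The subroutines.}
Both act on an interval $B$ of positions, holding a set $U$ of items.

$\Narrow(B)$ resamples $B$ exactly if $|B|\le2$. Otherwise it gives the items distinct keys in $[0,1]$ and makes $|B|L$ Metropolis steps. Each step proposes a fresh uniform key for a uniformly chosen item. The target density of a key vector is proportional to the $\mu_U$-probability of the list that it induces. The items are finally arranged by increasing key.

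$\Flat(B)$ calls $\Narrow(B)$ if $|B|\osc(B)\le1/8$. Otherwise it sets
\[
b=\max\{1,\lfloor1/(16\osc(B))\rfloor\}
\]
and splits $B$ as evenly as possible into $\lceil|B|/b\rceil$ intervals. It then runs $\Chain$ on them with subroutine $\Narrow$.

\begin{thm}\label{thm:main}
There are absolute constants $C_0$ and $C$ such that the following holds for all $n\ge2$, $x\in\R^n$ and $\varepsilon\in(0,1/2]$. If $\GibbsRank$ is stopped after $Cn\log^{16}(n/\varepsilon)$ operations, with an arbitrary output if it has not finished, then the law of its output is within total variation distance $\varepsilon$ of $\mu$.
\end{thm}

The proof uses five lemmas, whose proofs are deferred. The first describes the partition.

\begin{lem}\label{lem:geom}
(i) If $\lambda\ge h\ge24$ on $[a,b]$, then
\[
x_{b+1}-x_a\le C\Big(1+\frac{b-a}h\Big)\frac Lh .
\]
(ii) For every cell $P$ and $k\in P$, we have $|P|/10\le\lambda(k)\le6|P|$. The sizes of adjacent cells are within a factor $120$, and each gap has $O(\log n)$ cells.

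\noindent
(iii) There is an absolute constant $C_1$ such that every selected wall is \emph{regular}, in the following sense: its core lies in $[n]$, and either $\ell<24$ or $x_{i+5\ell}-x_{i-4\ell}\le C_1L/\ell$.
\end{lem}

The next three show that each level of the algorithm is accurate.

\begin{lem}\label{lem:narrow}
If $|B|\le2$ or $|B|\osc(B)\le1/8$, then $\Narrow$ resamples $B$ with negligible total variation error, in time $O(|B|L^2)$.
\end{lem}

\begin{lem}\label{lem:chain}
If its subroutine resamples exactly, then $\Chain$ resamples $P_1\cup\dots\cup P_K$ with negligible total variation error. This holds for all weights and all interval lengths.
\end{lem}

\begin{lem}\label{lem:seams}
If line 3 of $\GibbsRank$ resamples $(m_{j-1},m_{j+1}]$ exactly, then the law of the output is at negligible total variation distance from $\mu$.
\end{lem}

The last one controls the running time.

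\begin{lem}\label{lem:flat}
Start from the sorted list, and apply any sequence of operations of two kinds: sorting an interval, and rearranging a block so that it is tame. Then at all times every block $B$ satisfies $|B|\le C$ or $|B|\osc(B)\le CL^2$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first the algorithm without the time limit. Every call that $\Flat$ makes to $\Narrow$ meets the hypothesis of Lemma~\ref{lem:narrow}. A run of $\Chain$ has $O(n^3L)$ steps, so the total number of calls to all routines is polynomial in $n$ and $L$. By Lemmas~\ref{lem:narrow} and~\ref{lem:chain}, $\Flat$ resamples its interval with negligible error, whichever items it holds. By Lemma~\ref{lem:chain} again, so does line 3 of $\GibbsRank$. Lemma~\ref{lem:seams} now shows that the output has negligible error.

For the running time, note that in every run of $\Chain$ adjacent intervals have comparable lengths. Hence $q_j|P_j\cup P_{j+1}|\le C$, and one step touches at most $CK/Q$ positions in expectation. The numbers of positions touched in different steps are independent and at most $N$. By a Chernoff bound, their sum is at most
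\begin{equation}\label{eq:work}
CNK^2L
\end{equation}
except with probability $e^{-L}$. By \eqref{eq:tameprob}, each call to $\Flat$ leaves its block tame except with negligible probability. So, outside an event of negligible probability, \eqref{eq:work} holds in all runs and the conclusion of Lemma~\ref{lem:flat} holds throughout.

In that case $\Flat(B)$ uses at most $\min\{|B|,\,1+32|B|\osc(B)\}\le CL^2$ intervals. By \eqref{eq:work} and Lemma~\ref{lem:narrow}, it takes time $O(|B|\cdot L^4\cdot L\cdot L^2)=O(|B|L^7)$. Each interval $(m_{j-1},m_{j+1}]$ has $O(R\log n)=O(L^4)$ cells, and these intervals have total length $2n$. By \eqref{eq:work}, the blocks passed to $\Flat$ have total length $O(nL^9)$. The total time is $O(nL^{16})$.

This dominates the preprocessing. There are $O(n\log n)$ candidate walls, each tested in time $O(\log n)$ with a search tree. Two sweeps compute $\lambda$, and the halving takes time $O(n\log n)$. Finally, choose $C_0$ so that the sum of the negligible errors is at most $\varepsilon$.
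\end{proof}

We prove Lemmas~\ref{lem:geom}, \ref{lem:narrow} and~\ref{lem:flat} in the rest of this section. Lemma~\ref{lem:chain} is proved in Section~\ref{sec:entropy}, and Lemma~\ref{lem:seams} in Section~\ref{sec:decay}.

\subsection{Proof of Lemma~\ref{lem:geom}}

(i) Every wall $[i,i+\ell]$ satisfies $\lambda(i)\le22\ell$. Indeed, either it is selected, or its zone leaves $[n]$, or its zone meets the zone of a selected wall $W$ of width at most $\ell$. In the last case $\dist(i,W)\le21\ell$.

Let $\ell$ be the largest power of two not exceeding $h/24$. For $k\in[a,b]$ we have $k+\ell\le n$, and $[k,k+\ell]$ is not a wall. Thus $x_{k+\ell}-x_k<L/\ell$. Sum this over $k=a,a+\ell,\dots$ up to $b$, and use $\ell>h/48$.

(ii) On the core of a selected wall of width $\ell$ we have $\ell\le\lambda\le5\ell$, because its zone lies in $[n]$ and contains no point of another selected wall. The core has $9\ell+1$ points, so the claimed bounds hold for it.

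Every other cell has $|P|\le\lambda$ on $P$. If $P$ came from halving $P'$, then $\min_{P'}\lambda<|P'|\le3|P|$, so $\lambda\le6|P|$ on $P$. Otherwise $P$ is a whole gap, and it borders the core of a wall of some width $\ell$. Then $|P|\ge6\ell$, and $\lambda\le5\ell+|P|\le2|P|$ on $P$.

The values of $\lambda$ at adjacent points are within a factor $2$, which gives the factor $120$. Each cell contributes at least $1/6$ to $\sum_k1/\lambda(k)$. In a gap, $\lambda(k)$ is at least the distance from $k$ to the nearest integer outside the gap, so the sum over the gap is $O(\log n)$.

(iii) If $\ell\ge24$, apply (i) to the core with $h=\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:narrow}}

Let $N=|B|\ge3$. We use path coupling \cite{BD}. If the key of $u$ is moved past a set $S$ of items, the logarithm of the Metropolis ratio is $\pm\sum_{v\in S}(x_u-x_v)$, with the sign given by the direction of the move. Its absolute value is at most $1/8$. Changing the key of one other item changes it, and hence the acceptance probability, by at most $\osc(B)$.

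Run two copies with the same randomness, from states that differ only in the key of $v$. If $v$ is chosen, they coalesce with probability at least $e^{-1/8}\ge7/8$. If another item is chosen, a new disagreement appears with probability at most $1/(8N)$. The expected Hamming distance after one step is therefore at most $1-3/(4N)$.

By the triangle inequality, the same contraction factor holds for every pair of states. The error after $NL$ steps is at most $Ne^{-3L/4}$. All orders of the keys have equal volume, so the stationary list has law $\mu_U$. A balanced search tree storing subtree sizes and weight sums implements each step in time $O(\log N)$. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

Each invariant below bounds from above the items to the left of a cell boundary, or bounds from below the items to its right. Sorting an interval preserves such bounds. Among the blocks, only the one that straddles a given boundary can move an item across it.

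\paragraph{Items do not cross cores.}
For a selected wall $[i,i+\ell]$, we claim that no item $\ge i+\ell$ is ever to the left of its core, and no item $\le i$ is ever to its right. Both statements hold initially.

The first can only be broken by the block consisting of the core and the cell on its left. Rearranging that block preserves the second statement. So afterwards, one of the items $1,\dots,i$ lies in the core at a position $\ge i$. An item $\ge i+\ell$ in the left cell would be more than $\ell$ positions before it, with a weight larger by at least $L/\ell$. This contradicts tameness. The second statement is preserved for the symmetric reason.

\paragraph{An upper bound on the weights.}
Let $B=(a,c]$ be a block longer than a sufficiently large constant. The first and last cells are singletons, so $B$ has a neighboring cell on each side. Let $P=(c,c']$ be the one on the right, and put $h=\lfloor|P|/2\rfloor\ge|B|/C$.

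Let $\rho=i+\ell$, where $[i,i+\ell]$ is the first selected wall whose core lies to the right of $c'$. If there is none, let $\rho=n$. By the previous step, $V_{c'}\subseteq[\rho]$ at all times. Hence one of the last $h+1$ positions of $P$, all of which are at least $c+h$, always holds an item $\le\rho-h$. A tame rearrangement of the block that straddles $c$ can therefore put into its left cell only items of weight at most
\begin{equation}\label{eq:upper}
x_{\rho-h}+L/h .
\end{equation}
Since $\rho-h\ge c$, the items initially in $V_c$ obey this bound too. So it holds for all items of $V_c$ at all times.

We next show that $\lambda\ge h/5$ on $(c,\rho-h]$. On $P$ this follows from Lemma~\ref{lem:geom}(ii). For $c'<k\le\rho-h$, consider the terms of \eqref{eq:lambda}. The term $k$, and the terms of walls to the left of $c'$, increase with $k$, so they are at least $\lambda(c')\ge h/5$. All other terms are at least $\rho-k\ge h$.

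The interval $(c,\rho-h]$ meets only $P$, at most one further gap and at most one further core. It thus meets $O(\log n)$ cells. On its intersection with a cell $P'$, we have $\lambda\ge\max\{h/5,|P'|/10\}$. Applying Lemma~\ref{lem:geom}(i) to each intersection gives $x_{\rho-h}-x_{c+1}\le CL^2/h$.

By \eqref{eq:upper}, every item in $B$ has weight at most $x_{c+1}+CL^2/|B|$. Symmetrically, it has weight at least $x_a-CL^2/|B|$. Finally $\lambda\ge|B|/C$ on $[a,c]$, so Lemma~\ref{lem:geom}(i) gives $x_{c+1}-x_a\le CL/|B|$. \qed

\section{Entropy Contraction based on the Last Two Positions}\label{sec:entropy}

Let $\sigma\sim\mu_U$, where $|U|=N\ge2$. Given that the last two positions hold the items $u<v$ in some order, the probability that $u$ is last is
\[
\theta=\frac1{1+e^{x_v-x_u}}\le\frac12 .
\]
For $z:U\to\R$, put $\Delta=z(\sigma_N)-z(\sigma_{N-1})$ and
\[
\D(z)=\E[\Delta^2;\ \sigma_{N-1}>\sigma_N]=\E[\theta\Delta^2].
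\]
The constant $1$ in the next lemma is essential, because the lemma will be applied once at every position.

\begin{lem}\label{lem:quad}
For every $z:U\to\R$, we have $\Var z(\sigma_N)\le\D(z)$.
\end{lem}

\begin{proof}
Define
\[
\phi(u,v)=\min\{1,e^{x_u-x_v}\}\,(z(v)-z(u)),\qquad
(\mathcal Lz)(v)=\E[\phi(\sigma_{N-1},v)\mid\sigma_N=v].
\]
Take inner products with respect to the law of $\sigma_N$. By \eqref{eq:swap},
\[
\langle y,\mathcal Lz\rangle=\sum_{u<v}\Pr[\sigma_{N-1}=v,\ \sigma_N=u]\,(y(v)-y(u))(z(v)-z(u)).
\]
So $\mathcal L$ is self-adjoint and positive semidefinite, its kernel consists of the constants, and $\langle z,\mathcal Lz\rangle=\D(z)$. It suffices to prove $\|\mathcal Lz\|^2\ge\D(z)$ for all $z$, since every nonzero eigenvalue of $\mathcal L$ is then at least $1$.

We use induction on $N$. With $\Phi=\phi(\sigma_{N-1},\sigma_N)$,
\[
\|\mathcal Lz\|^2=\E\Phi^2-\E\Var(\Phi\mid\sigma_N),\qquad
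\E\Phi^2=\D(z)+\E[\Phi^2;\ \sigma_{N-1}<\sigma_N].
\]
For $N=2$ the conditional variance vanishes and we are done. For $N\ge3$, bound it by applying the lemma to $U\setminus\{\sigma_N\}$ and the function $\phi(\cdot,\sigma_N)$. It remains to show that
\begin{equation}\label{eq:triple}
\E[\Phi^2;\ \sigma_{N-1}<\sigma_N]\ \ge\
\E\big[(\Phi-\phi(\sigma_{N-2},\sigma_N))^2;\ \sigma_{N-2}>\sigma_{N-1}\big].
\end{equation}
Condition on the set of the last three items, and call them $1<2<3$. A direct expansion, given in Appendix~\ref{sec:app}, shows that the left side minus the right side is a positive multiple of
\[
(1-e^{x_1-x_2})^2\,(z(3)-z(2))^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:half}
Let $\bar\mu$ be the law of $(\sigma_{N-1},\sigma_N)$ under $\mu_U$. Let $\bar\nu$ be a law whose density with respect to $\bar\mu$ is symmetric in the two items. Then their second marginals satisfy
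\[
\KL(\bar\nu_2\|\bar\mu_2)\le\tfrac12\KL(\bar\nu\|\bar\mu).
\]
\end{lem}

\begin{proof}
Let $z=\bar\nu_2/\bar\mu_2$, so that $\E_{\bar\mu}z(\sigma_N)=1$. For an unordered pair $u<v$, put
\begin{align*}
G&=2\theta z(u)z(v)+(1-2\theta)z(v)^2\\
&=\theta z(u)^2+(1-\theta)z(v)^2-\theta\,(z(u)-z(v))^2 .
\end{align*}
By the second expression and Lemma~\ref{lem:quad}, $\E_{\bar\mu}G=\E_{\bar\mu}z(\sigma_N)^2-\D(z)\le1$. By the first expression and the weighted AM--GM inequality, $G\ge z(u)^{2\theta}z(v)^{2(1-\theta)}$. Under $\bar\nu$, too, the conditional probability that $u$ is last equals $\theta$. The variational inequality for relative entropy gives
\[
\KL(\bar\nu\|\bar\mu)\ge\E_{\bar\nu}\ln G-\ln\E_{\bar\mu}G\ge2\,\E_{\bar\nu}\ln z(\sigma_N)=2\KL(\bar\nu_2\|\bar\mu_2).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

Number the positions $1,\dots,N$, and let $U$ be the set of their items. For a law $\nu$ on lists of $U$, define
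\[
d_k(\nu)=\E_\nu\KL\big(\nu(\sigma_k\mid\sigma_{>k})\,\big\|\,\mu_U(\sigma_k\mid\sigma_{>k})\big).
\]
By the chain rule, $\sum_kd_k(\nu)=\KL(\nu\|\mu_U)$. Each $d_k$ is a relative entropy between two laws of $\sigma_{\ge k}$. The first is the marginal of $\nu$. The second draws $\sigma_{>k}$ from $\nu$, and then $\sigma_k$ from $\mu_U(\cdot\mid V_k)$. Both are linear in $\nu$, so $d_k$ is convex.

Suppose that an interval $(a,b]$ is resampled, and let $d'_k$ be the new values. They have four properties.
\begin{enumerate}
\item[(a)] Outside $(a,b]$ we have $d'_k\le d_k$. For $k>b$ nothing changes. For $k\le a$, the update acts on $\sigma_{>k}$ and preserves $V_k$. It therefore maps the two laws that define $d_k$ to the two that define $d'_k$, and the data processing inequality applies.
\item[(b)] We have $\sum_{a<k\le b}d'_k\le\sum_{a<k\le b}d_k$, by data processing for the law of $\sigma_{>a}$.
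\item[(c)] We have $d'_{a+1}\ge\dots\ge d'_b$. Indeed, for $a+1<k\le b$, the new density with respect to $\mu_U$ is invariant under exchanging positions $k-1$ and $k$. Lemma~\ref{lem:half}, applied given $\sigma_{>k}$, yields $2d'_k\le d'_{k-1}+d'_k$.
\item[(d)] If $a=0$, then $d'_k=0$ for all $k\le b$.
\end{enumerate}

These properties let us compare the entropy profile with a diffusion that is absorbed at the left end. Let $n_j=|P_j|$, and let $e_j$ be the average of $d_k$ over $P_j$. Define
\[
N_j=n_j+\dots+n_K,\qquad\omega_j=N_1+\dots+N_j,\qquad\Psi(\nu)=\sum_{j=1}^K\omega_jn_je_j .
\]
Then $\Psi$ is convex, and $N\KL(\nu\|\mu_U)\le\Psi(\nu)\le NK\,\KL(\nu\|\mu_U)$.

Let $\nu^j$ be the law after resampling $P_j\cup P_{j+1}$. By (b) and (c), the sum of the $d_k$ over these two intervals does not increase, and afterwards at most a fraction $n_{j+1}/(n_j+n_{j+1})$ of it lies in $P_{j+1}$. Together with (a), this gives
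\[
\Psi(\nu^j)-\Psi(\nu)\le(\omega_{j+1}-\omega_j)\frac{n_jn_{j+1}}{n_j+n_{j+1}}(e_j-e_{j+1})=\frac{N_{j+1}(e_j-e_{j+1})}{q_j}.
\]
For $j=1$ we use (a) and (d) instead, and obtain
\[
\Psi(\nu^1)-\Psi(\nu)\le-\omega_1n_1e_1-\omega_2n_2e_2\le-\frac{N_1e_1+N_2e_2}{q_1}.
\]
Multiply by $q_j$ and sum over $j$. The coefficient of $e_1$ is $-N_1\le-n_1$, and that of every other $e_j$ is $-n_j$. Hence
\[
\sum_{j<K}q_j\big(\Psi(\nu^j)-\Psi(\nu)\big)\le-\KL(\nu\|\mu_U)\le-\frac{\Psi(\nu)}{NK}.
\]
By convexity, one step of $\Chain$ multiplies $\Psi$ by at most $1-1/(QNK)$. The sorted start has relative entropy at most $\ln N!$. The final relative entropy is therefore at most $Ke^{-L}\ln N!$, and Pinsker's inequality completes the proof. \qed

\section{Decay of Correlations Across Walls}\label{sec:decay}

The next lemma holds for every sorted weight vector. It requires only that the walls be regular in the sense of Lemma~\ref{lem:geom}(iii), a notion that is invariant under reflection.

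\begin{lem}\label{lem:decay}
There is an absolute constant $C_2$ such that the following holds with $R=\lceil C_2L^3\rceil$. Let $0\le m\le c\le m'\le n$, and let $g$ be a function of $V_c$ with $|g|\le1$. If $(c,m']$ contains $R$ disjoint cores of regular walls, then
\[
\E\big(\E[g\mid V_m,V_{m'}]-\E[g\mid V_m]\big)^2
\]
is negligible. If $(m,c]$ also contains $R$ such cores, then $\Var\E[g\mid V_m,V_{m'}]$ is negligible.
\end{lem}

\begin{proof}
The reflection of the first statement, in the case $m=0$, shows that $\Var\E[g\mid V_m]$ is negligible under the additional hypothesis. So it suffices to prove the first statement.

Let $\F_k$ be generated by $V_m$ and $\sigma_{>k}$. For $k\ge c$ put $F_k=\E[g\mid\F_k]$, which equals $\E[g\mid V_m,V_k]$ by the Markov property. For $k>c$ put $\delta_k=\Var(F_{k-1}\mid\F_k)\le1$. The quantity to be bounded is
\begin{equation}\label{eq:tail}
\E(F_{m'}-F_n)^2=\sum_{k>m'}\E\delta_k .
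\end{equation}
We show that $\E\delta_k$ never increases with $k$, and that it drops across every regular wall.

\paragraph{Step 1: one position.}
Fix $k\ge c+2$, and condition on $\F_k$ throughout this step and the next. The positions $(m,k]$ then have law $\mu_{V_k\setminus V_m}$. Write $F_{k-1}-F_k=z(\sigma_k)$, and define $\theta$, $\Delta$ and $\D(z)$ for the positions $k-1,k$ as in Section~\ref{sec:entropy}.

The variable $y=F_{k-2}-F_k$ depends only on the unordered pair $\{\sigma_{k-1},\sigma_k\}$, and $\E[y\mid\sigma_k]=z(\sigma_k)$. Let $\bar z$ be the conditional expectation of $z(\sigma_k)$ given that pair. Then
\[
\E[y\bar z]=\E z(\sigma_k)^2=\delta_k,\qquad
\E\bar z^2=\delta_k-\E[\theta(1-\theta)\Delta^2].
\]
Expanding $\E(y-2\bar z)^2\ge0$ gives
\[
\E y^2\ge4\,\E[\theta(1-\theta)\Delta^2]=2\D(z)+2\,\E[\theta(1-2\theta)\Delta^2].
\]
Now $\E y^2=\E[\delta_{k-1}\mid\F_k]+\delta_k$, and $\D(z)\ge\delta_k$ by Lemma~\ref{lem:quad}. Therefore
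\begin{equation}\label{eq:gain}
\E[\delta_{k-1}\mid\F_k]-\delta_k\ \ge\ 2\,\E\big[(1-2\theta)\Delta^2;\ \sigma_{k-1}>\sigma_k\bigm|\F_k\big].
\end{equation}
In particular, the sequence of unconditional means $\E\delta_k$ is nonincreasing.

\paragraph{Step 2: near a wall.}
The gain in \eqref{eq:gain} comes only from pairs with different weights. We show that near a wall, such pairs carry a fair share of $\D(z)$.

Fix a regular wall $[i,i+\ell]$ whose core lies in $(c,m']$. Put
\[
a=i-2\ell,\qquad b=i+3\ell,\qquad\Lambda=(C_1+24)L,\qquad h=\lceil\ell/\Lambda\rceil,
\]
and let $k\in(a,b]$. Let $\xi$ belong to the real interval
\[
I=\Big[x_i+\frac L{2\ell},\ \ x_i+\frac L{2\ell}+\frac1\ell\Big).
\]
Call an item \emph{high} if its weight exceeds $\xi$, and \emph{low} otherwise. Let $Z_k(\xi)$ be the number of high items in $V_k$. All items $\ge i+\ell$ are high, so $Z_b(\xi)\ge2\ell\ge2h$. By \eqref{eq:local} with $t=2\ell$, a tame list has $Z_a(\xi)=0$.

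Let $\D_\xi$ be the contribution to $\D(z)=\E[\Delta^2;\sigma_{k-1}>\sigma_k\mid\F_k]$ of the lists in which $\sigma_{k-1}$ is high and $\sigma_k$ is low. Let $p_k=\Pr[\sigma\text{ is not tame}\mid\F_k]$. We claim that
\begin{equation}\label{eq:share}
h\le Z_k(\xi)<2h\qquad\Longrightarrow\qquad\D(z)\le\frac{C\ell}h\,\D_\xi+4p_k .
\end{equation}
Since $|\Delta|\le2$, the lists that are not tame contribute at most $4p_k$. It remains to treat tame lists $\sigma$ in which $\sigma_{k-1}=v$ and $\sigma_k=u$, with $u<v$, are both low or both high.

In each case we choose a position $j\le k-2$ holding an item $w$ of the other kind. We then permute the entries $(w,v,u)$ in positions $(j,k-1,k)$ to obtain two lists $\sigma'$ and $\sigma''$. Both will be counted in $\D_\xi$, and will satisfy $\Delta(\sigma)=\Delta(\sigma')-\Delta(\sigma'')$. Hence
\begin{equation}\label{eq:tri}
\Delta(\sigma)^2\le2\Delta(\sigma')^2+2\Delta(\sigma'')^2 .
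\end{equation}
For fixed $j$, the maps $\sigma\mapsto\sigma'$ and $\sigma\mapsto\sigma''$ are injective. We will always have $j>m$, so they preserve the conditioning.

\emph{Both low.} At least $h$ positions $j\in(a,k-2]$ hold a high item, and this range has at most $5\ell$ positions. Let $\sigma'$ have entries $(v,w,u)$, and let $\sigma''$ have entries $(u,w,v)$. By \eqref{eq:swap}, $\mu(\sigma)\le\mu(\sigma')\le\mu(\sigma'')$. Multiply \eqref{eq:tri} by the conditional probability of $\sigma$, and sum over $\sigma$ and its admissible positions $j$. This shows that these lists contribute at most $(20\ell/h)\D_\xi$.

\emph{Both high.} Here $2\le Z_k(\xi)<2h$, so $h\ge2$. Hence $\ell>\Lambda\ge24$ and $h\le2\ell/\Lambda$. At least $h$ of the positions $j\in[k-3h,k-2]$ hold a low item. All positions involved lie in $(i-3\ell,i+3\ell]$. By regularity and \eqref{eq:local} with $t=\ell$, the weights of their items differ by at most $\Lambda/\ell$. Let $\sigma'$ have entries $(u,v,w)$, and let $\sigma''$ have entries $(v,u,w)$. Each is obtained by at most two exchanges, and each exchange multiplies the probability by at least $e^{-3h\Lambda/\ell}\ge e^{-6}$. Summing as before, these lists contribute at most $12e^{12}\D_\xi$. This proves \eqref{eq:share}.

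For a pair whose weights differ by $t\ge0$, we have $1-2\theta=\tanh(t/2)\ge\frac13\min\{1,t\}$. The set of $\xi\in I$ that separate the pair has measure at most $\min\{1,t\}$. So the right side of \eqref{eq:gain} is at least $\frac23\int_I\D_\xi\,d\xi$. With \eqref{eq:share} and $\D(z)\ge\delta_k$, we obtain
\begin{equation}\label{eq:kappa}
(1+\kappa_k)\,\delta_k\le\E[\delta_{k-1}\mid\F_k]+4p_k,
\end{equation}
where
\[
\kappa_k=\frac h{C\ell}\int_I\mathbf 1[h\le Z_k(\xi)<2h]\,d\xi\ \le\ 1 .
\]

\paragraph{Step 3: across the wall.}
The positions at which $\kappa_k>0$ are random, but the total gain is bounded below on every tame list. Indeed, on such a list $Z_k(\xi)$ climbs from $0$ to at least $2h$ in steps of at most $1$, as $k$ goes from $a$ to $b$. It lies in $[h,2h)$ for at least $h$ values of $k$. Since $I$ has length $1/\ell$,
\[
\sum_{a<k\le b}\kappa_k\ge\frac{h^2}{C\ell^2}\ge\frac1{CL^2}.
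\]
Let $M_k=\prod_{k<j\le b}(1+\kappa_j)^{-1}$. Since $\kappa_j$ is a function of $V_j$, the variable $M_{k-1}$ is $\F_k$-measurable. Multiplying \eqref{eq:kappa} by it and using \eqref{eq:tameprob} gives
\[
\E[M_k\delta_k]\le\E[M_{k-1}\delta_{k-1}]+4n^2e^{-L}.
\]
We have $M_b=1$ and $M_a\le(1+\sum_k\kappa_k)^{-1}$. Summing over $k\in(a,b]$, we conclude that
\[
\E\delta_b\le\Big(1-\frac1{CL^2}\Big)\E\delta_a+5n^3e^{-L}.
\]
Apply this to the $R$ walls in turn, using the monotonicity of $\E\delta_k$ between them. For a large enough $C_2$, we get $\E\delta_k\le6n^4e^{-L}$ for all $k>m'$. So \eqref{eq:tail} is negligible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:seams}}

If $r=1$ the whole list is resampled, so assume $r\ge2$. Let $J$ be the set of odd $j$ with $0<j<r$. After the even intervals have been resampled, the list has law
\[
\mu^\infty=\mu\big(\,\cdot\bigm|V_{m_j}=[m_j]\text{ for all }j\in J\big).
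\]
Resampling the odd intervals keeps $Y=(V_{m_j})_{j\text{ even}}$, and draws the list from $\mu(\cdot\mid Y)$. It therefore suffices to show that the laws of $Y$ under $\mu$ and $\mu^\infty$ are at negligible distance.

The conditioning event may have exponentially small probability, so a variance bound cannot be applied to it directly. Instead we impose it gradually, by pulling the weights apart at the seams. For $t\ge0$, let $\mu^t$ be the distribution \eqref{eq:mu} with weights
\[
x^t_u=x_u+t\,|\{j\in J:m_j<u\}| .
\]
These weights are sorted, and their differences inside each selected core are unchanged. So all selected walls remain regular walls. Moreover $\mu^t\propto\mu\,e^{-tH}$, where
\[
H=\sum_{j\in J}\sum_{u\le m_j}(\pi(u)-u)=\sum_{j\in J}\sum_{c=0}^ng_{j,c},\qquad
g_{j,c}=\min\{c,m_j\}-|V_c\cap[m_j]| .
\]
The variable $H$ is a nonnegative integer, and $\mu^\infty=\mu(\cdot\mid H=0)$. Since $\mu(H=0)\ge1/n!$, the distance between $\mu^t$ and $\mu^\infty$ is at most $n!\,e^{-t}$. This is negligible at $t=n^2+L$.

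For any event $\mathcal A$ determined by $Y$,
\[
\frac d{dt}\mu^t(\mathcal A)=-\sum_{j\in J}\sum_{c=0}^n\Cov_{\mu^t}(\mathbf 1_{\mathcal A},g_{j,c}).
\]
We show that each covariance is negligible, uniformly in $t$ and $\mathcal A$. Note that $g_{j,c}$ is a function of $V_c$ with values in $[0,n]$.

Suppose first that $(c,m_j]$ or $(m_j,c]$ contains the core of a selected wall $[i,i+\ell]$. Consider a list that is tame for $x^t$. In the first case, \eqref{eq:local} shows that each item of $V_c$ has weight below $x^t_i+L/\ell\le x^t_{i+\ell}$, so $V_c\subseteq[m_j]$. In the second case, symmetrically, $[m_j]\subseteq V_c$. Either way $g_{j,c}=0$, and the covariance is negligible by \eqref{eq:tameprob}.

Otherwise $m_{j-1}<c<m_{j+1}$, and each of $(m_{j-1},c]$ and $(c,m_{j+1}]$ contains at least $R$ selected cores. By the Markov property,
\[
\E_{\mu^t}[g_{j,c}\mid Y]=\E_{\mu^t}[g_{j,c}\mid V_{m_{j-1}},V_{m_{j+1}}].
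\]
Lemma~\ref{lem:decay}, applied to $x^t$ and $g_{j,c}/n$, shows that this variable has negligible variance. The covariance is then negligible by the Cauchy--Schwarz inequality.

Summing over $j$ and $c$, and integrating over $0\le t\le n^2+L$, proves the lemma. \qed

\section{Future Work}

The main practical question is whether a simple chain achieves the same running time with few logarithmic factors. A natural candidate removes a random item and reinserts it according to its conditional law.

A second question concerns the other ranking polytopes proposed in \cite{AHT}, for which the distribution is proportional to $\exp(\sum_uf(\pi(u))x_u)$ with $f$ increasing. Our proof does not cover them, because the cancellation in Appendix~\ref{sec:app} uses the equal spacing of the positions. We also leave open whether the loss estimate of CombBand, or the permanent of $(e^{kx_u})_{u,k}$ itself, can be approximated in near-linear time.

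\begin{thebibliography}{99}

\bibitem{AHT} N.~Ailon, K.~Hatano and E.~Takimoto. Bandit online optimization over the permutahedron. arXiv:1312.1530, 2013.

\bibitem{AA} Y.~Alimohammadi and K.~Asgari. Mallows model with learned distance metrics: sampling and maximum likelihood estimation. arXiv:2507.08108, 2025.

\bibitem{BCDP} A.-S.~Boudou, P.~Caputo, P.~Dai Pra and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.

\bibitem{BD} R.~Bubley and M.~Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In \emph{FOCS}, 1997.

\bibitem{Caputo} P.~Caputo. On the spectral gap of the Kac walk and other binary collision processes. \emph{ALEA} 4, 2008.

\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. Combinatorial bandits. \emph{J. Comput. Syst. Sci.} 78, 2012.

\bibitem{CGVY} X.~Chen, H.~Guo, E.~Vigoda and X.~Yang. An $\tilde O(n^3)$-time FPRAS for the permanent. arXiv:2609.20717, 2026.

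\bibitem{CVY} X.~Chen, E.~Vigoda and X.~Yang. Faster FPRAS for the permanent via restricted Poincar\'e inequalities and coupled flows. arXiv:2608.26599, 2026.

\bibitem{CGM} M.~Cryan, H.~Guo and G.~Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. \emph{Ann. Probab.} 49, 2021.

\bibitem{Fill} J.~A.~Fill. An interesting spectral gap problem, from Jim Fill. Manuscript, 2003. arXiv:2508.12557.

\bibitem{GLV} R.~Gheissari, H.~Lee and E.~Vigoda. Mixing of general biased adjacent transposition chains. arXiv:2511.02725, 2025.

\bibitem{GZ} G.~Greaves and H.~Zhu. Spectral gap of biased adjacent-transposition chains. arXiv:2603.26303, 2026.

\bibitem{JSV} M.~Jerrum, A.~Sinclair and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM} 51, 2004.

\bibitem{Mallows} C.~L.~Mallows. Non-null ranking models I. \emph{Biometrika} 44, 1957.

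\bibitem{Wilson} D.~B.~Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. \emph{Ann. Appl. Probab.} 14, 2004.

\bibitem{Zhong} C.~Zhong. Mallows permutation models with $L^1$ and $L^2$ distances I: hit and run algorithms and mixing times. arXiv:2112.13456, 2021.

\end{thebibliography}

\appendix

\section{Derivations in the proof of Lemma~\ref{lem:quad}}\label{sec:app}

Put $\alpha=e^{x_1-x_2}$, $\beta=e^{x_2-x_3}$, $s=z(2)-z(1)$ and $t=z(3)-z(2)$. Then
\begin{align*}
\phi(1,2)&=\alpha s, & \phi(2,3)&=\beta t, & \phi(1,3)&=\alpha\beta(s+t),\\
\phi(2,1)&=-s, & \phi(3,2)&=-t, & \phi(3,1)&=-(s+t).
\end{align*}
Up to a common positive factor, the orders $123$, $213$, $312$ and $321$ have probabilities $1$, $\alpha$, $\alpha\beta^2$ and $\alpha^2\beta^2$.

The left side of \eqref{eq:triple} comes from the orders $123$, $213$ and $312$. Up to the same factor, it equals
\[
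\beta^2\big[t^2+\alpha^3(s+t)^2+\alpha^3s^2\big].
\]
The right side comes from the orders $213$, $312$ and $321$, and equals
\[
\beta^2\big[\alpha(\alpha(s+t)-t)^2+\alpha(\alpha s+t)^2+\alpha^2t^2\big].
\]
The terms in $\alpha^3$ cancel, and the difference is
\[
\beta^2\big[t^2+2\alpha^2(s+t)t-2\alpha^2st-2\alpha t^2-\alpha^2t^2\big]=\beta^2(1-\alpha)^2t^2 .
\]

\end{document}
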